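\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NODE}{\textup{NODE}}
\newcommand{\AUT}{\textup{AUT}}
\newcommand{\Lip}{\textup{Lip}}
\newcommand{\cost}{\operatorname{cost}}
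\newcommand{\Wt}{\widetilde{W}}

\title{\textbf{Augmented Neural ODEs from $\R^n$ to $\R^q$ Gain from\\ Time Dependence Exactly Below Dimension $n+q$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural ordinary differential equation (neural ODE) maps a domain in $\R^n$ to $\R^q$ by composing a flow in $\R^m$ with two affine layers. Kuehn and Kuntz showed that autonomous vector fields represent every continuous map exactly if $m\geq n+q$, and they left open what time dependence contributes for $n<m<n+q$. We show that it strictly increases the embedding capability in each of these dimensions. For Lipschitz vector fields this happens on every open domain, and on bounded domains we determine the size of the gap. Imitating a time-dependent neural ODE to accuracy $\eps$ by an autonomous one of the same dimension has worst-case cost of order $\log(1/\eps)$, where the cost is the Lipschitz constant of the field plus the logarithm of the size of the weight matrices. For smooth vector fields defined on open sets, there is no gap on bounded convex domains. On all of $\R^n$, however, we construct a smooth time-dependent neural ODE that no continuous autonomous vector field with unique solutions reproduces in the same dimension. Both lower bounds allow arbitrary affine layers, which we handle with the Borsuk-Ulam theorem.
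\end{abstract}

\section{Introduction}

A deep residual network transforms its input in many small steps $h_{l+1}=h_l+\delta f(h_l,\theta_l)$. A basic design choice is whether each layer has its own parameters $\theta_l$ or all layers share them. In the limit $\delta\to0$ the network becomes an initial value problem
\begin{equation}\label{eq:ivp}
\frac{\dd h}{\dd t}=f(t,h(t)),\qquad h(0)=a\in\R^m,
\end{equation}
see \citet{Chen2018}, and shared parameters correspond to an \emph{autonomous} vector field $f(t,h)=f(h)$.

Let $h_a$ be the solution of \eqref{eq:ivp}. Given an open set $\X\subset\R^n$, an input layer $\lambda(x)=Wx+b$ from $\R^n$ to $\R^m$, and an output layer $\tilde\lambda(h)=\Wt h+\tilde b$ from $\R^m$ to $\R^q$, one obtains the \emph{neural ODE}
\begin{equation}\label{eq:node}
\Phi:\X\to\R^q,\qquad \Phi(x)=\tilde\lambda\big(h_{\lambda(x)}(1)\big).
\end{equation}
Its \emph{dimension} is $m$, and it is \emph{augmented} if $m>n$. Other time horizons are absorbed by rescaling $f$. A map $\Psi$ is \emph{embedded} in the neural ODE if $\Psi=\Phi$ on $\X$.

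\citet{KK} proved that every continuous map can be embedded with an autonomous vector field if $m\geq n+q$, and that for $m\leq n$ even time-dependent fields do not suffice for this. Their paper ends with the open problem of determining the effect of time dependence in the \emph{intermediate regime}
\[
n<m<n+q .
\]
We divide this problem into three questions.
\begin{itemize}
\item[(Q1)] Does some map embed in a time-dependent neural ODE, but in no autonomous one of the same dimension?
\item[(Q2)] How expensive is it to approximate such a map with autonomous dynamics?
\item[(Q3)] How does the answer to (Q1) depend on the regularity of $f$ and on the domain $\X$?
\end{itemize}

The affine layers make (Q1) different from the classical problem of embedding a diffeomorphism in a flow. First, they can place the initial states far from the final states, so there is no map to iterate and there are no periodic points to exploit. Second, the output layer may hide up to $n-1$ coordinates, which an autonomous competitor can choose freely. A lower bound has to defeat all of these choices at once.

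\subsection*{Related Work}

\paragraph{Embedding and approximation by neural ODEs.}
Augmentation was proposed by \citet{Dupont2019}. The construction in dimension $n+q$ originates with \citet{Zhang2020} and was turned into a universal embedding theorem by \citet{KK}. Non-augmented architectures are further restricted by the absence of critical points \citep{KKMorse}. That obstruction applies equally to autonomous and time-dependent fields.

\paragraph{Autonomous and non-autonomous flows.}
Few diffeomorphisms or homeomorphisms are time-one maps of autonomous flows \citep{Palis1974,Bonomo2020}. In machine learning, the limitations of autonomous fields motivated time-varying weights \citep{Davis2020}. \citet{Rouhvarzi2025} show that single autonomous flows are nowhere dense on the cube in dimension at least two, while their compositions approximate orientation-preserving diffeomorphisms. \citet{Liu2026} show that autonomous flows interpolate finite one-to-one data in dimension at least two, but cannot exchange and compress two disjoint balls. These negative results concern a flow whose whole state is observed, with no affine layers to choose. We know of no earlier separation for the architecture \eqref{eq:node} with $m>n$.

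\paragraph{Tools from topology and analysis.}
Viewing a narrow network as a projected embedding is the approach of \citet{Hwang2023}. Antipodal obstructions to lifting a map to an embedding are well known in topology \citep[see for example][]{Akhmetiev2017}, and \citet{KK} apply the theorem of \citet{Borsuk1933} to neural ODEs. Our upper bound smooths at a scale proportional to the distance from a hyperplane, an idea familiar from \citet{Beurling1956}. Labyrinths that force paths into long detours are a classical device, used for example by \citet{Jorge1980}.

\subsection*{Our Contributions}

\paragraph{Separation for Lipschitz vector fields.}
Theorem~\ref{th:lower} answers (Q1) affirmatively for Lipschitz fields, on every open domain and for every triple $(n,m,q)$ in the intermediate regime. The time-dependent field consists of only two autonomous stages.

\paragraph{A sharp logarithmic law.}
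The same theorem shows that autonomous approximation to accuracy $\eps$ can require a cost of order $\log(1/\eps)$, in the sense of Definition~\ref{def:cost}. Theorem~\ref{th:upper} shows that on bounded domains this cost suffices for every augmented Lipschitz neural ODE. This answers (Q2).

\paragraph{Smooth vector fields and the role of the domain.}
For smooth fields defined on open sets, time dependence can be removed exactly if $\X$ is bounded and convex (Theorem~\ref{th:convex}). For $\X=\R^n$ it cannot, even if the autonomous field is only required to be continuous with unique solutions (Theorem~\ref{th:smooth}). This addresses (Q3).

\paragraph{A strict hierarchy.}
For Lipschitz fields on any open domain, and for smooth fields on $\R^n$, the autonomous and time-dependent classes therefore interlace strictly up to dimension $n+q$ (Corollary~\ref{cor:chain}). In the intermediate regime, time dependence always adds something, and always less than one extra dimension does.

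\subsection*{Structure of the Paper}

Section~\ref{sec:overview} defines the classes and states all results, with the short proofs included. Section~\ref{sec:log} proves the logarithmic law, and Section~\ref{sec:labyrinth} constructs the smooth example. These two sections can be read independently.

\section{Overview and Results}\label{sec:overview}

Throughout, $\X\subset\R^n$ is open and non-empty, and the solutions starting in $\lambda(\X)$ are required to exist on $[0,1]$. Vectors carry the Euclidean norm and matrices the operator norm. We write $B(p,r)$ for open balls and $e_1,e_2,\ldots$ for unit vectors. We fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

\begin{definition}[Lipschitz and Smooth Neural ODEs]
The class $\NODE^{\Lip}_m(\X,\R^q)$ consists of the maps \eqref{eq:node} of dimension $m$ for which $f$ is globally Lipschitz on $\R\times\R^m$. The class $\NODE^\infty_m(\X,\R^q)$ consists of those for which $f$ is smooth on an open subset of $\R\times\R^m$. The subclasses with autonomous $f$, defined on $\R^m$ or on an open subset of it respectively, are denoted by $\AUT^{\Lip}_m(\X,\R^q)$ and $\AUT^\infty_m(\X,\R^q)$.
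\end{definition}

For $m\geq n+q$ there is no difference. The autonomous field $(x,y)\mapsto(0,\Psi(x))$ of \citet[Section~2.4]{KK} carries $(x,0)$ to $(x,\Psi(x))$. So $\AUT^\infty_m$ contains all smooth maps and, by Lipschitz extension of $\Psi$, the class $\AUT^{\Lip}_m$ contains all Lipschitz maps.

\subsection{Lipschitz Vector Fields}

\begin{definition}[Cost]\label{def:cost}
The cost of an autonomous Lipschitz neural ODE $\Phi$, given by $f$, $\lambda$ and $\tilde\lambda$, is
\[
\cost(\Phi)\coloneqq\Lip(f)+\log\big(1+\|W\|\,\|\Wt\|\big).
\]
\end{definition}

The two terms are on the same scale, as Gr\"onwall's inequality gives $\Lip(\Phi)\leq\exp(\cost(\Phi))$. Biases are free. Running a fixed field $f$ for time $T$ contributes $T\,\Lip(f)$.

\begin{theorem}[Logarithmic Lower Bound]\label{th:lower}
Let $n<m<n+q$. There are $\Psi\in\NODE^{\Lip}_m(\X,\R^q)$ and constants $c,\eps_0>0$ such that, for $0<\eps\leq\eps_0$, every autonomous Lipschitz neural ODE $\Phi$ of dimension $m$ satisfies
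\[
\sup_{x\in\X}|\Phi(x)-\Psi(x)|\leq\eps\quad\Longrightarrow\quad\cost(\Phi)\geq c\log(1/\eps).
\]
Moreover, no locally Lipschitz autonomous vector field embeds $\Psi$ in dimension $m$.
\end{theorem}

\begin{theorem}[Logarithmic Upper Bound]\label{th:upper}
Let $m>n$, let $\X$ be bounded, and let $\Psi\in\NODE^{\Lip}_m(\X,\R^q)$. There is a constant $C$ such that for every $\eps\in(0,\frac12]$ some autonomous Lipschitz neural ODE $\Phi$ of dimension $m$ satisfies
\[
\sup_{x\in\X}|\Phi(x)-\Psi(x)|\leq\eps\qquad\text{and}\qquad\cost(\Phi)\leq C\log(1/\eps).
\]
The affine layers can be chosen independently of $\eps$, and the vector fields as multiples of one field.
\end{theorem}

Both theorems are proven in Section~\ref{sec:log}.

\subsection{Smooth Vector Fields}

For smooth fields, the example of Theorem~\ref{th:lower} has no counterpart on a ball or a cube.

\begin{theorem}[Bounded Convex Domains]\label{th:convex}
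If $m>n$ and $\X$ is bounded and convex, then $\AUT^\infty_m(\X,\R^q)=\NODE^\infty_m(\X,\R^q)$.
\end{theorem}

\begin{proof}
Let $\Psi=\tilde\lambda\circ F\circ\lambda$, where the time-one map $F$ is a smooth embedding of an open neighborhood of $\lambda(\X)$. After an affine change of the state coordinates, $\lambda(\X)=\mathcal Y\times\{0\}$, where $\mathcal Y\subset\R^d$ is open, bounded and convex, $0\in\mathcal Y$, and $d=\operatorname{rank}W<m$. For a sufficiently small smooth function $\delta>0$ on $\mathcal Y$, the formula
\[
G(y,z)=F\Big(y,\ \delta(y)z/\sqrt{1+|z|^2}\Big)
\]
defines an embedding $G:\mathcal Y\times\R^{m-d}\to\R^m$. Using a cutoff, replace $G$ near the point $e_m$ by its first-order Taylor polynomial. This change tends to zero in $C^1$ as its support shrinks. We may therefore assume that $G$ is an embedding, is affine near $e_m$, and equals $F$ on $\lambda(\X)$.

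Consider the field $\xi(y,z)=(\tau y,0)-e_m$ with $\tau>0$. By convexity, its trajectory $(e^{(t-1)\tau}y,0)+(1-t)e_m$ stays in $\mathcal Y\times\R^{m-d}$ for $t\in[0,1]$, and it ends at $(y,0)$. As $\mathcal Y$ is bounded, the map $\lambda'(x)=G(e^{-\tau}\lambda(x)+e_m)$ is affine on $\X$ for large $\tau$. The pushforward $G_*\xi$, with the layers $\lambda'$ and $\tilde\lambda$, embeds $\Psi$.
\end{proof}

This proof shrinks the domain to a tiny set, which is impossible for $\X=\R^n$. In that case we obtain a separation against a much larger class of autonomous fields.

\begin{assumption}\label{ass:flow}
The autonomous field $f$ is continuous on an open set $\Omega\subset\R^m$, and the solution through each point of $\Omega$ is unique in both time directions.
\end{assumption}

Under Assumption~\ref{ass:flow}, the local flow $\phi_t(a)=h_a(t)$ is continuous on an open subset of $\R\times\Omega$ \citep[Chapter~V]{Hartman2002}. All locally Lipschitz fields are included.

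\begin{theorem}[Smooth Separation]\label{th:smooth}
Let $n<m<n+q$. There is a map $\Psi\in\NODE^\infty_m(\R^n,\R^q)$ that cannot be embedded in any autonomous neural ODE of dimension $m$ satisfying Assumption~\ref{ass:flow}. The field that embeds $\Psi$ is smooth on all of $\R\times\R^m$, and all its solutions starting at time zero exist on $[0,1]$.
\end{theorem}

The proof is given in Section~\ref{sec:labyrinth}.

\begin{remark}[Reduction]\label{rem:reduction}
It suffices to prove Theorems~\ref{th:lower} and~\ref{th:smooth} for $q=m-n+1\geq2$. For larger $q$, append zero components to $\Psi$. Deleting these components from a competitor increases neither its error nor its cost.
\end{remark}

\subsection{The Hierarchy of Architectures}

\begin{corollary}[Strict Hierarchy]\label{cor:chain}
For the Lipschitz classes on any open $\X$, and for the smooth classes on $\X=\R^n$, it holds
\[
\NODE_n\subsetneq\AUT_{n+1}\subsetneq\NODE_{n+1}\subsetneq\cdots\subsetneq\NODE_{n+q-1}\subsetneq\AUT_{n+q}=\NODE_{n+q}
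\]
whenever $q\geq2$.
\end{corollary}

\begin{proof}
Theorems~\ref{th:lower} and~\ref{th:smooth} give $\AUT_m\subsetneq\NODE_m$ for $n<m<n+q$. The rest is elementary. Appending time to the state gives $\NODE_m\subset\AUT_{m+1}$. For $n\leq m<n+q$, let $q'=m+1-n$. Take a smooth map $\Psi:\X\to\R^{q'}$ with compact support in an open ball $B\subset\X$, whose image lies in no hyperplane. Then $(\Psi,0)\in\AUT_{m+1}$.

In any embedding of $\Psi$ in dimension $m$, the matrix $W$ is injective because $\Psi$ is constant along $\ker W$, and $\Wt$ has rank $q'$. The map $x\mapsto h_{\lambda(x)}(1)$ then sends an open set on which $\Psi=0$ injectively into an affine space of dimension $m-q'=n-1$. This contradicts invariance of domain.
\end{proof}

In the remaining sections $q=m-n+1$ unless we are proving Theorem~\ref{th:upper}, and $P:\R^m\to\R^q$ denotes the projection onto the first $q$ coordinates. Its kernel has dimension $n-1$. We control these hidden coordinates with two standard forms of the following theorem.

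\begin{theorem}[Borsuk-Ulam Theorem \citep{Borsuk1933}]\label{th:bu}
Every continuous odd map $S^d\to\R^d$ has a zero. No continuous odd map $S^d\to\R^{d+1}\setminus\{0\}$, $d\geq0$, is homotopic to a constant.
\end{theorem}

\section{The Logarithmic Cost of Autonomy}\label{sec:log}

At small scales and away from equilibria, an autonomous Lipschitz flow is almost a translation, and it commutes with its own time-one map. Suppose that two nearby inputs end up almost on one trajectory. Then they started almost on one trajectory. As the input layer is affine, the same holds for all nearby pairs of inputs with the same difference. We build a target for which such a pair must exist, but its translates have incompatible outputs.

\subsection{A Target Map with All Rank-One Derivatives}

Let $N=3nq+4$, and let $o_i=4ie_1\in\R^n$ for $i\in\{-1,0,1\}$.

\begin{lemma}\label{lem:target}
There is a map $\Psi\in\NODE^{\Lip}_m(\R^n,\R^q)$ with the following properties.
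\begin{itemize}
\item[(a)] $|\Psi(o_{-1})-2\Psi(o_0)+\Psi(o_1)|=2$.
\item[(b)] Let $i\in\{-1,0,1\}$, $r=2^{-l}$ with $l\geq1$, and $\rho=r^N$. For all unit vectors $\nu\in\R^q$ and $\eta\in\R^n$, there is a closed ball $\bar B(p,\rho)\subset B(o_i,r)$ such that
\[
|\Psi(p+x)-\Psi(p)-\langle\eta,x\rangle\nu|\leq r|x|\qquad\text{for }|x|\leq\rho .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\R^n$ with $\R^n\times\{0\}\subset\R^m$. Given $\nu$ and $\eta$, there is $A\in SO(m)$ that maps $\eta$ to $(\nu,0)$ and $\eta^\perp\cap\R^n$ onto $\ker P$. The orientation can be adjusted because $m>n$. Then $PAx=\langle\eta,x\rangle\nu$ on $\R^n$. Write $A=\exp(S)$ with $S$ skew-symmetric and $\|S\|\leq\pi$. The field
\begin{equation}\label{eq:twist}
h\mapsto\chi\big(|h-p|/\rho-1\big)\,S(h-p)
\end{equation}
vanishes outside $B(p,2\rho)\subset\R^m$, and its Lipschitz constant is bounded independently of $S$, $p$ and $\rho$. On $\bar B(p,\rho)$ its time-one map is $h\mapsto p+A(h-p)$.

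For $r=2^{-l}$, the set of matrices $\nu\eta^\top$ contains an $r$-net with at most $(3/r)^{nq}\leq r^{-3nq}$ elements. As $4\rho\, r^{-3nq}\leq r/2$, we can assign to these elements disjoint balls $B(p,2\rho)$ with diameters on the segment from $o_i+\frac r2e_1$ to $o_i+re_1$. Do this for all $i$ and $l$, and let $f_1$ be the sum of the corresponding fields \eqref{eq:twist}. All the balls are disjoint, so $f_1$ is Lipschitz. Its flow fixes each $o_i$ and preserves $B(o_i,1)$.

Let $f_2(h)=\chi(|h|-2)e_1$. Its time-one map is the translation by $e_1$ on $B(o_0,1)$ and the identity on $B(o_{\pm1},1)$. Choose smooth functions $\beta_1,\beta_2\geq0$ with integral one, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. The neural ODE with the field $\beta_1(t)f_1(h)+\beta_2(t)f_2(h)$ and the layers $x\mapsto(x,0)$ and $P$ has both properties.
\end{proof}

\subsection{The Lower Bound}

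\begin{proof}[Proof of Theorem~\ref{th:lower}]
After translating and rescaling the input, which changes costs by a bounded amount, we may assume $\bar B(0,5)\subset\X$. Let $\Psi$ be the map of Lemma~\ref{lem:target}. Suppose that $|\Phi-\Psi|\leq\eps\leq2^{-N-3}$ on $\bar B(0,5)$, where $\Phi$ has the autonomous field $f$ with flow $\phi_t$.

As $\Phi$ is not constant, we can rescale the state so that $\|\Wt\|=1$. This does not change the cost. Put $K=\exp(\cost(\Phi))$ and $E=\phi_1\circ\lambda$. Then $f$, $\lambda$, $E$, $\phi_1$ and $\phi_{-1}$ are all $K$-Lipschitz. We write $\alpha\lesssim\beta$ if $\alpha\leq CK^C\beta$, where $C$ depends only on $n$ and $m$. Choose $r=2^{-l}$ and $\rho=r^N$ with
\[
(r/2)^{N+1}<\eps\leq r\rho .
\]
We will show that $1\lesssim r$. This gives $1\leq2CK^C\eps^{1/(N+1)}$, which is the claimed bound for small $\eps$. We may assume $4K^2r\leq1$, as otherwise there is nothing to show.

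\medskip\noindent\emph{Step 1: The output layer is non-degenerate.}
Let $\nu\in\R^q$ be a unit vector. Lemma~\ref{lem:target}(b) with $l=1$ gives points $x,x'$ at distance $\rho_1=2^{-N}$ with $\langle\nu,\Psi(x)-\Psi(x')\rangle\geq\rho_1/2$. Hence
\[
K\rho_1|\Wt^\top\nu|\geq\langle\nu,\Phi(x)-\Phi(x')\rangle\geq\rho_1/4 .
\]
So all $q$ singular values of $\Wt$ are at least $1/(4K)$. Consequently $\dim\ker\Wt=n-1$, and
\begin{equation}\label{eq:singular}
|Z|\leq4K|\Wt Z|\qquad\text{for all }Z\perp\ker\Wt .
\end{equation}

\noindent\emph{Step 2: The flow is almost a translation near one of the points $o_i$.}
For $t\in[0,1]$ we have $|f(\phi_t(a))|\leq K|f(a)|$, and so $|\Phi(x)-\tilde\lambda(\lambda(x))|\leq K|f(\lambda(x))|$. The second difference in Lemma~\ref{lem:target}(a) vanishes for the affine map $\tilde\lambda\circ\lambda$ and has norm at least one for $\Phi$. Thus some $o\in\{o_{-1},o_0,o_1\}$ satisfies
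\[
\sigma\coloneqq|f(\lambda(o))|\geq1/(4K).
\]
Put $\xi_0=f(\lambda(o))/\sigma$ and $\xi_1=f(E(o))/\sigma$, so that $|\xi_0|=1$ and $|\xi_1|\leq K$.

Let $|x-o|\leq r$. The field $f/\sigma$ is $4K^2$-Lipschitz, so its norm at $\lambda(x)$ and at $E(x)$ is at most $2K$. For times $|t|\leq r$, its trajectories through these two points have speed at most $6K$. They therefore stay within distance $7Kr$ of $\lambda(o)$ and $E(o)$ respectively, which gives
\begin{equation}\label{eq:translation}
|\phi_{t/\sigma}(\lambda(x))-\lambda(x)-t\xi_0|\lesssim r|t|,\qquad
|\phi_{t/\sigma}(E(x))-E(x)-t\xi_1|\lesssim r|t| .
\end{equation}

Consider the $n$-sphere $\Sigma=\{(x,t)\in\R^n\times\R:|x|^2+t^2=\rho^2\}$. For a ball $\bar B(p,\rho)\subset B(o,r)$, define on $\Sigma$
\[
Z(x,t)=2Wx+t\xi_0,\qquad Z_p(x,t)=E(p+x)-E(p-x)+t\xi_1 .
\]
Because $f$ is autonomous, $\phi_1$ maps the two points $\phi_{t/\sigma}(\lambda(p+x))$ and $\lambda(p-x)$ to the two points $\phi_{t/\sigma}(E(p+x))$ and $E(p-x)$. It changes their distance by a factor of at most $K$. By \eqref{eq:translation},
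\begin{equation}\label{eq:compare}
|Z|\lesssim|Z_p|+r\rho\qquad\text{and}\qquad|Z_p|\lesssim|Z|+r\rho\qquad\text{on }\Sigma .
\end{equation}
Note that $Z$ does not depend on $p$. If $p$ belongs to the pair $(\nu,\eta)$ as in Lemma~\ref{lem:target}(b), then we also have
\begin{equation}\label{eq:output}
\big|\Wt Z_p(x,t)-2\langle\eta,x\rangle\nu-t\Wt\xi_1\big|\leq2r\rho+2\eps\leq4r\rho .
\end{equation}

\noindent\emph{Step 3: Two inputs lie almost on one trajectory.}
Choose a unit vector $\nu$ with $\Wt\xi_1\in\R\nu$, and let $p$ belong to $(\nu,e_1)$. The map $Z_p$ is odd. By Theorem~\ref{th:bu}, some point $(x,t)\in\Sigma$ satisfies the $(n-1)+1$ conditions
\[
Z_p(x,t)\perp\ker\Wt,\qquad\Wt Z_p(x,t)\perp\nu .
\]
By \eqref{eq:output}, the vector $\Wt Z_p(x,t)$ lies within $4r\rho$ of the line $\R\nu$, so its norm is at most $4r\rho$. Now \eqref{eq:singular} and \eqref{eq:compare} give $|Z(x,t)|\lesssim r\rho$.

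\medskip\noindent\emph{Step 4: Translating the pair.}
Keep this point $(x,t)$, and write $x=|x|\eta$ with $|\eta|=1$. Let $p_+$ and $p_-$ belong to $(\nu,\eta)$ and $(-\nu,\eta)$. By \eqref{eq:compare}, $|Z_{p_\pm}(x,t)|\lesssim r\rho$. By \eqref{eq:output}, the vector $\Wt Z_{p_+}(x,t)-\Wt Z_{p_-}(x,t)$ lies within $8r\rho$ of $4|x|\nu$. Hence
\[
|x|\lesssim r\rho,\qquad|t|\leq|Z(x,t)|+2K|x|\lesssim r\rho .
\]
As $|x|^2+t^2=\rho^2$, it follows that $1\lesssim r$.

\medskip
Finally, suppose that a locally Lipschitz autonomous field embeds $\Psi$. Cutting it off outside a compact neighborhood of the trajectories from $\lambda(\bar B(0,5))$ gives a Lipschitz neural ODE that equals $\Psi$ on $\bar B(0,5)$. Its cost is finite, which contradicts the bound as $\eps\to0$.
\end{proof}

\begin{remark}[Smooth Targets]
Keeping only the first $l$ scales in Lemma~\ref{lem:target} gives targets $\Psi_l$ with $|\Psi_l-\Psi|\leq2^{-l}$. Their time-dependent fields are smooth, supported in $B(0,5)$, and uniformly Lipschitz. Yet for large $l$, every exact autonomous Lipschitz embedding of $\Psi_l$ on $\bar B(0,5)$ in dimension $m$ costs at least $cl\log2$. Translating the $l$-th field by $10le_1$ and summing gives one smooth, globally Lipschitz field whose neural ODE is not in $\AUT^{\Lip}_m(\R^n,\R^q)$.
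\end{remark}

\subsection{The Upper Bound}

We let the data approach a hyperplane at an exponential rate. At distance $\delta$ from it, the data acquire the features of the target of size about $\delta$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\Psi$ be given by $f$, $\lambda$ and $\tilde\lambda$. As $m>n$, we may assume $\lambda(\R^n)\subset\{h_m=0\}$. As $\X$ is bounded, we may cut off $f$ so that it is bounded on $[0,1]\times\R^m$. Let $\varrho_\delta$ be a standard mollifier in the state variable, and put
\[
f_0=f,\qquad f_\delta(t,\cdot)=\chi(\delta-1)\,f(t,\cdot)*\varrho_\delta\quad\text{for }\delta>0 .
\]
Since $f$ is bounded and Lipschitz, the derivatives of $f_\delta$ with respect to $(h,\delta)$ are $O(1)$ in first order and $O(1/\delta)$ in second order.

Let $F_\delta$ be the time-one map of $f_\delta$. It is the identity for $\delta\geq2$, and $F_\delta\to F_0$ as $\delta\to0$. The variational equations and Gr\"onwall's inequality give a constant $M$ such that each $F_\delta$ is $M$-bi-Lipschitz, and the first and second derivatives of $(h,\delta)\mapsto F_\delta(h)$ are bounded by $M$ and $M/\delta$. With $\theta=1/(2M^2)$, define
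\[
H(h)=F_{\theta|h_m|}(h).
\]
This map is Lipschitz, and $|H(h)-H(h')|\geq(M^{-1}-M\theta)|h-h'|=|h-h'|/(2M)$. Its image is closed, and open by invariance of domain. So $H$ is a bi-Lipschitz homeomorphism of $\R^m$.

For $h_m\neq0$, let $Y(h)=-h_m\partial_mH(h)$. The second derivatives of $H$ are $O(1/|h_m|)$, so $DY$ is bounded. Also $|Y(h)|=O(|h_m|)$. Hence $Y$ extends by zero to a Lipschitz map on $\R^m$, and $\hat f=Y\circ H^{-1}$ is an autonomous Lipschitz field. With $R=2/\theta$, the curve
\[
t\mapsto H\big(\lambda(x)+Re^{-t}e_m\big)
\]
is a trajectory of $\hat f$. It starts at $\lambda(x)+Re_m$, because $F_2$ is the identity. Its distance from $H(\lambda(x))=F_0(\lambda(x))$ is at most $\Lip(H)Re^{-t}$. Thus the field $T\hat f$, with the layers $\lambda+Re_m$ and $\tilde\lambda$, has error $O(e^{-T})$ and cost $O(1+T)$. Take $T=\log(1/\eps)+O(1)$.
\end{proof}

\section{Labyrinths: A Smooth Non-Embeddable Map}\label{sec:labyrinth}

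We now prove Theorem~\ref{th:smooth}. Put $k=n-1$, and write points of $\R^m$ as $(s,y,v)\in\R\times\R^{q-1}\times\R^k$. The \emph{limit set} $\Lambda$ of a map $E$ into $\R^m$ consists of all limits of sequences $E(x_i)$ for which $x_i$ leaves every compact subset of the domain.

A trajectory that starts in the final position of the data can never reach the limit set. We arrange for the limit set to contain infinitely many walls that the data must cross on their way in. A final state close to one wall is then carried into the next wall, which is a contradiction.

\subsection{Embeddings and Limit Sets}

Time-dependent fields place no restriction on the limit set. The following lemma iterates the usual proof of the disc theorem \citep[Chapter~8]{Hirsch1976}.

\begin{lemma}\label{lem:realize}
Let $m>n$, and let $E:\R^n\to\R^m$ be a smooth embedding, not necessarily proper. Then $E(x)=h_{(x,0)}(1)$ for some smooth vector field on $\R\times\R^m$, all of whose solutions starting at time zero exist on $[0,1]$.
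\end{lemma}

\begin{proof}
The normal bundle of $E$ is trivial. So a tubular neighborhood gives an orientation-preserving embedding $F:\R^m\to\R^m$ with $F(x,0)=E(x)$. Let $B_l=\bar B(0,l)$. We construct compactly supported smooth time-dependent fields $f_0,f_1,\ldots$ with time-one maps $G_l$, such that $G_0\circ\cdots\circ G_l=F$ on $B_{l+1}$, and $f_l=0$ on $B_l$ for $l\geq1$.

The disc theorem gives $f_0$. For $l\geq1$, the embedding $J=(G_0\circ\cdots\circ G_{l-1})^{-1}\circ F$ is the identity on $B_l$. So $J_t(h)=J(th)/t$, with $J_0=\mathrm{id}$, is a smooth isotopy of embeddings that fixes $B_l$ pointwise. We obtain $f_l$ by cutting off its velocity field outside a neighborhood of the track of $B_{l+1}$.

Reparameterize time so that $f_l$ is supported in $\frac1{l+2}<t<\frac1{l+1}$. The sum of the $f_l$ is locally finite, hence smooth. A solution starting in $B_{l+1}$ rests until time $\frac1{l+2}$ and is then moved by $G_l,\ldots,G_0$ in this order. So the time-one map is $F$.
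\end{proof}

To force the data to come in from outside, we compose the target with
\[
\kappa:\R^q\to\mathcal G\coloneqq\{(s',y):s'>|y|^2\},\qquad\kappa(s,y)=\big(\exp(-s)+|y|^2,\ y\big).
\]
This is a diffeomorphism onto a region that contains no straight line. The next lemma collects everything we use about autonomous flows.

\begin{lemma}\label{lem:flow}
Let $\psi:\R^n\to\R^q$ be smooth with $\bigcap_x\ker D\psi(x)=\{0\}$, and suppose that the image of $\Psi=\kappa\circ\psi$ lies in no hyperplane. Suppose that $\Psi$ is embedded in an autonomous neural ODE of dimension $m$ satisfying Assumption~\ref{ass:flow}. Then there are a continuous injective map $E=(\psi,g):\R^n\to\R^q\times\R^k$, an open set $\V\subset\R^m$, and a path $\gamma:[0,t_*)\to\R^m$ with the following properties.
\begin{itemize}
\item[(a)] The set $\V$ contains $E(\R^n)$ and is disjoint from the limit set $\Lambda$ of $E$.
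\item[(b)] The path $\gamma$ starts in $E(\R^n)$. Along it, $y$ is bounded and $s\to\infty$.
\item[(c)] If $E(x_i)\to\gamma(t_1)$, then for large $i$ there are paths $\gamma_i:[0,t_1]\to\V$ with $\gamma_i(t_1)=E(x_i)$ that converge uniformly to $\gamma|_{[0,t_1]}$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypotheses imply that $W$ is injective and that $\Wt$ has rank $q$. After an affine change of the state coordinates, $\tilde\lambda=P$. Then $E'=\phi_1\circ\lambda$ is continuous, injective, and of the form $(\Psi,g)$.

Let $\V'$ be the open set on which $\phi_{-1}$ is defined. It contains $E'(\R^n)$, and it is forward invariant because $f$ is autonomous. If $E'(x_i)\to z\in\V'$, then $\lambda(x_i)\to\phi_{-1}(z)$, so $x_i$ is bounded. Hence $\V'$ misses the limit set of $E'$. With $\hat\kappa=\kappa\times\mathrm{id}$, the map $E=\hat\kappa^{-1}\circ E'$ and the set $\V=\hat\kappa^{-1}(\V')$ satisfy (a).

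As $W$ is injective and $n>k$, the affine map $P\circ\lambda$ is not constant. So $P\lambda(x_*)\notin\mathcal G$ for some $x_*$. Let $t_*\in(0,1]$ be the first time with $P\phi_{-t}(E'(x_*))\notin\mathcal G$, and put $\gamma(t)=\hat\kappa^{-1}(\phi_{-t}(E'(x_*)))$. As $t\to t_*$, the coordinate $y$ converges and $\exp(-s)\to0$, which is (b). For (c), take $\gamma_i(t)=\hat\kappa^{-1}(\phi_{t_1-t}(E'(x_i)))$, and use the continuity of the flow and the forward invariance of $\V'$.
\end{proof}

\subsection{One-Dimensional Inputs}

For $n=1$ there are no hidden coordinates, and the walls can be prescribed directly.

\begin{proof}[Proof of Theorem~\ref{th:smooth} for $n=1$]
Here $m=q\geq2$. For $j\in\N$ let $\mathcal W_j=\{s=j,\ y_1\leq j\}$, and let $\mathcal U$ be the complement of these walls. Take a bounded smooth function $\zeta\geq0$ that vanishes exactly on the walls. Flowing the hyperplane $\{y_1=s+1\}$ along $\zeta\,\partial_{y_1}$ gives a diffeomorphism $J:\R^q\to\mathcal U$.

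Choose points $z_i\in\mathcal U$ that accumulate at every point of every wall, but nowhere in $\mathcal U$. The points $p_i=J^{-1}(z_i)$ tend to infinity, and we may take their norms to be positive and distinct. Choose a smooth map $A:\R\to SO(q)$ with $A(|p_i|^2)\,|p_i|e_1=p_i$. Then $\psi(x)=J(A(x^2)\,xe_1)$ is a smooth embedding whose limit set contains all the walls. By Lemma~\ref{lem:realize}, $\Psi=\kappa\circ\psi$ is embedded by a time-dependent field of the required kind. The closure of its image contains the curved hypersurface $\kappa(\mathcal W_1)$, so it lies in no hyperplane.

Suppose there is an autonomous embedding, and apply Lemma~\ref{lem:flow}, in which $E=\psi$. For large $j$, the path $\gamma$ starts in $\{s<j\}$ and stays in $\{y_1<j\}$. So it meets $\mathcal W_{j+1}\subset\Lambda$ at some time $t_1$. For large $i$, the paths $\gamma_i$ of (c) then meet $\mathcal W_j\subset\Lambda$, which contradicts (a).
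\end{proof}

\subsection{Walls in the Presence of Hidden Coordinates}\label{sec:walls}

Now let $n\geq2$, so that $k\geq1$. A competitor may choose any map $g$ for which $(\psi,g)$ is injective, and could try to move the walls apart or send them to infinity. We prevent this by building the walls from spheres that every admissible $g$ must place around a given point.

Let $\ell:\R\to\R$ be smooth, with $\ell(\tau)=j$ for $|\tau-j|\leq\frac14$, $j\in\mathbb Z$, and $\ell'>0$ elsewhere. We work on the domain
\[
\D=\{(u,\tau,w)\in\R\times\R\times\R^{k-1}:0<u<\ell(\tau)\}.
\]
Dividing $u$ by $\ell(\tau)$ shows that $\D$ is diffeomorphic to $(0,1)\times(\frac14,\infty)\times\R^{k-1}$, hence to $\R^n$.

Let $\mathcal H=\{y\in\R^{q-1}:y_1\leq0\}$. For each $j\in\N$, choose a smooth curve $\omega_j:(0,j)\to\mathcal H$ that vanishes for $u\leq j-\frac12$ and has the following property.
\begin{itemize}
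\item[(U)] For every path $y:[0,1]\to\mathcal H$ with $y(0)=0$ and every $i\in\N$, there is an affine map $U:[0,1]\to(j-\frac1i,j)$ with $\omega_j(U(0))=0$ and $|\omega_j(U(t))-y(t)|\leq\frac1i$ for all $t$.
\end{itemize}
To obtain $\omega_j$, take a countable dense family of such paths that are smooth and constant near both endpoints, and list each of them infinitely often. Let $\omega_j$ traverse them forth and back on consecutive intervals that accumulate at $j$.

On $\D$, define $\psi_0=(s,y)$ by
\begin{equation}\label{eq:psi}
\begin{gathered}
z=(3\sin\pi\tau,\ w)\in\R^k,\qquad s=u\,(1-|z|^2),\\
y=\ell(\tau)e_1+\chi\Big(\frac{\ell(\tau)-j}{j-u}\Big)\big(1-\chi(s+j)\big)\,\omega_j(u)\qquad\text{if }j-1<u<j,
\end{gathered}
\end{equation}
and by $y=\ell(\tau)e_1$ if $u\in\N$.

\begin{lemma}\label{lem:embedding}
The map $(\psi_0,uz):\D\to\R^q\times\R^k$ is a smooth embedding.
\end{lemma}

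\begin{proof}
We write it as a composition of three embeddings. The curve $\tau\mapsto(\ell(\tau),3\sin\pi\tau)$ is a proper injective immersion. So the first map, $(u,\tau,w)\mapsto(u,\ell(\tau)e_1,z)$, embeds $\D$ in the open set $\mathcal O=\{(u,y,z):0<u<y_1\}$.

The second map is defined on $\mathcal O$ and keeps $u$ and $z$. It keeps $y$ if $u\in\N$, and for $j-1<u<j$ it replaces $y$ by
\[
y+\chi\Big(\frac{y_1-j}{j-u}\Big)\big(1-\chi(s+j)\big)\,\omega_j(u),\qquad s=u(1-|z|^2).
\]
A point of $\mathcal O$ with $u=j$ has $y_1>j$, so this map is the identity near it. Hence the map is smooth. As $\chi'\leq0$ and $\omega_j(u)\in\mathcal H$, the new $y_1$ has derivative at least one with respect to the old $y_1$. The other components of $y$ are translated by functions of $(u,y_1,z)$. So the second map is an injective local diffeomorphism.

The third map is $(u,y,z)\mapsto(s,y,v)$ with $v=uz$, on $\{u>0\}$. It is an injective local diffeomorphism because, for fixed $v$, the function $s=u-|v|^2/u$ has positive derivative in $u$.
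\end{proof}

We next introduce polar coordinates on the part of $\D$ where $\ell=j$. Let $j\geq3$, $0<u<j$, $-3u\leq s\leq u$ and $\vartheta\in S^{k-1}$. Denote by $p_j(u,s,\vartheta)$ the point of $\D$ with first coordinate $u$, with $|\tau-j|\leq\frac14$, and with $z=\sqrt{1-s/u}\,\vartheta$. It exists and depends continuously on $(u,s,\vartheta)$, because $|z|\leq2<3\sin\frac\pi4$. By \eqref{eq:psi},
\begin{equation}\label{eq:sheet}
\psi_0\big(p_j(u,s,\vartheta)\big)=\Big(s,\ je_1+\big(1-\chi(s+j)\big)\,\omega_j(u)\Big).
\end{equation}
So $\psi_0$ is constant on each sphere $p_j(u,s,\cdot)$. For $s=u$ this sphere is a single point. Put
\[
x_j=p_j(1,1,\cdot)=(1,j,0),\qquad\Q_j=\{(s,y,v)\in\R^m:s>1-j,\ y_1\leq j\}.
\]

\begin{lemma}[Wall Lemma]\label{lem:wall}
Let $g:\D\to\R^k$ be any continuous map for which $E=(\psi_0,g)$ is injective, and let $j\geq3$. Let $\alpha$ be a path in $\Q_j$ from $E(x_j)$ to a point with $s\geq j$. Then there are points $d_i=p_j(u_i,s_i,\vartheta_i)$ with $u_i\to j$ such that $E(d_i)$ converges to a point of $\alpha$. In particular, $\alpha$ meets the limit set of $E$.
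\end{lemma}

\begin{proof}
We say that $(u,s)$ \emph{surrounds} $v\in\R^k$ if the map $\vartheta\mapsto g(p_j(u,s,\vartheta))-v$ has no zero and is not homotopic to a constant in $\R^k\setminus\{0\}$. This property persists under a continuous motion of $(u,s,v)$, as long as no zero appears.

\medskip\noindent\emph{Step 1: The pair $(j-1,1)$ surrounds $g(x_j)$.}
The points $p_j(u,1,\vartheta)$ with $1\leq u\leq j-1$ form a closed $k$-disc. It is parameterized by $z$, and its center is $x_j$. By \eqref{eq:sheet}, $\psi_0$ is constant on this disc, so $g$ is injective on it. For $z$ in the boundary of the disc, the homotopy $g(z)-g(-tz)$, $t\in[0,1]$, therefore has no zero. It joins $g(z)-g(0)$ to an odd map, and Theorem~\ref{th:bu} applies.

\medskip\noindent\emph{Step 2: If $j-1<u^*<j$ and $\omega_j(u^*)=0$, then $(u^*,1)$ surrounds $g(x_j)$.}
Move $(u,s)$ along the polygon
\[
(j-1,1)\ \longrightarrow\ (j-1,-j)\ \longrightarrow\ (u^*,-j)\ \longrightarrow\ (u^*,1).
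\]
At the same time let $v=g(x(s))$, where $x(s)=p_j(\max\{1,-s/3\},s,e_1)$. Note that $x(1)=x_j$. Along the whole polygon, \eqref{eq:sheet} shows that $\psi_0$ takes the same value $(s,je_1)$ at $p_j(u,s,\vartheta)$ and at $x(s)$. These two points are different, since the first coordinate of $x(s)$ is at most $j/3<j-1$. So $g$ takes different values at them, and no zero appears.

\medskip\noindent\emph{Step 3: The spheres follow $\alpha$ and then collapse.}
Write $\alpha(t)=(s(t),y(t),v(t))$ for $t\in[0,1]$. After shortening $\alpha$, we have $s(t)\leq j=s(1)$. The path $y(t)-je_1$ lies in $\mathcal H$ and starts at zero. Let $U_i$ be the affine maps that (U) provides for it, and put $S_i(t)=\min\{s(t),U_i(t)\}$.

By Step 2, $(U_i(0),S_i(0))$ surrounds $v(0)$. At $t=1$ we have $S_i=U_i$, so the sphere is a point and surrounds nothing. Hence a zero appears on the way: there are $t_i$ and $\vartheta_i$ such that
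\[
d_i=p_j\big(U_i(t_i),S_i(t_i),\vartheta_i\big)\qquad\text{satisfies}\qquad g(d_i)=v(t_i).
\]
As $S_i>1-j$, we have $\chi(S_i+j)=0$. So \eqref{eq:sheet} and (U) give $|E(d_i)-\alpha(t_i)|\leq2/i$. Pass to a subsequence along which $t_i$ converges. The points $d_i$ leave every compact subset of $\D$, because $\ell(\tau)-u\to0$ along them.
\end{proof}

\subsection{Implications for Autonomous Neural ODEs}

\begin{proof}[Proof of Theorem~\ref{th:smooth} for $n\geq2$]
Choose a diffeomorphism $\iota:\R^n\to\D$ such that $\psi=\psi_0\circ\iota$ satisfies $\bigcap_x\ker D\psi(x)=\{0\}$. To arrange this, take $n$ points at which the first component of $\psi$ has non-zero gradient. Then precompose with rotations cut off near these points, so that the $n$ gradients become linearly independent.

Let $\Psi=\kappa\circ\psi$. By Lemma~\ref{lem:embedding}, $\Psi$ is the composition of a smooth embedding $\R^n\to\R^m$ with $P$. By Lemma~\ref{lem:realize}, it is embedded by a time-dependent field of the required kind. By \eqref{eq:sheet} and (U), the closure of its image has interior points, so the image lies in no hyperplane.

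Suppose that $\Psi$ has an autonomous embedding satisfying Assumption~\ref{ass:flow}. Let $E$, $\V$ and $\gamma$ be as in Lemma~\ref{lem:flow}, and identify $\R^n$ with $\D$ through $\iota$. For all large $j$, the following two statements hold.
\begin{itemize}
\item[(i)] The path $\gamma$ lies in the interior of $\Q_j$.
\item[(ii)] There is a path $\beta_j$ in $E(\D)\cap\Q_j$ from $E(x_j)$ to $\gamma(0)$.
\end{itemize}
Statement (i) follows from Lemma~\ref{lem:flow}(b). For (ii), go from $x_j$ to $x_3$ along the segment $\{(1,\tau,0):3\leq\tau\leq j\}$, on which $s\geq-8$ and $y_1\leq j$. Then continue along a fixed path in $\D$ to $E^{-1}(\gamma(0))$.

Fix such a large $j$. Apply Lemma~\ref{lem:wall} with index $j+1$ to the path $\beta_{j+1}$ followed by a sufficiently long piece of $\gamma$. This gives points $d_i=p_{j+1}(u_i,s_i,\vartheta_i)$ with $u_i\to j+1$, such that $E(d_i)$ converges to a point of that path. The limit lies in $\Lambda$, so it is not on $\beta_{j+1}\subset\V$. It is therefore of the form $\gamma(t_1)$. Let $\gamma_i$ be the paths of Lemma~\ref{lem:flow}(c). For large $i$, concatenate four paths:
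\begin{enumerate}
\item the path $\beta_j$ from $E(x_j)$ to $\gamma(0)$;
\item the straight segment from $\gamma(0)$ to $\gamma_i(0)$;
\item the path $\gamma_i$, which ends at $E(d_i)$;
\item the path $s\mapsto E(p_{j+1}(u_i,s,\vartheta_i))$ for $s_i\leq s\leq u_i$.
\end{enumerate}
The first three lie in $\V\cap\Q_j$, by (i), (ii) and the uniform convergence of $\gamma_i$. In particular, $E(d_i)\in\Q_j$ and $s_i>1-j$. So $\chi(s+j+1)=0$ along the fourth path, and $y$ is constant on it by \eqref{eq:sheet}. Hence the fourth path lies in $\V\cap\Q_j$ as well.

We have found a path in $\V\cap\Q_j$ from $E(x_j)$ to a point with $s=u_i>j$. By Lemma~\ref{lem:wall} with index $j$, it meets $\Lambda$. This contradicts $\V\cap\Lambda=\varnothing$.
\end{proof}

\section{Conclusion and Outlook}

The dimension $n+q$ in the universal embedding theorem of \citet{KK} is also the exact point at which augmented neural ODEs stop gaining from time dependence. We proved this for Lipschitz fields on every open domain and for smooth fields on $\R^n$. The two obstructions are of different kinds. The Lipschitz one comes from features at arbitrarily small scales, and on bounded domains the worst-case cost of overcoming it to accuracy $\eps$ is of order $\log(1/\eps)$. The smooth one is topological and comes from the behavior at infinity. On bounded convex domains no smooth obstruction exists.

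Our lower bounds need some regularity of the autonomous field. They do not cover the widest class of \citet{KK}, in which the field may be discontinuous and uniqueness is only required along the trajectories of the data.

Two questions remain. The embedding behind Theorem~\ref{th:smooth} is not proper, so some solutions of its time-dependent field escape to infinity in backward time. It is natural to ask in which dimensions the separation persists if both fields are smooth and complete, with no Lipschitz bound. It would also be interesting to have a version of the logarithmic law that counts the neurons of a parameterized vector field.

\begin{thebibliography}{99}

\bibitem[Akhmetiev and Melikhov(2017)]{Akhmetiev2017}
P.~M. Akhmetiev and S.~A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

\bibitem[Beurling and Ahlfors(1956)]{Beurling1956}
A.~Beurling and L.~Ahlfors. The boundary correspondence under quasiconformal mappings. \emph{Acta Mathematica}, 96:125--142, 1956.

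\bibitem[Bonomo and Varandas(2020)]{Bonomo2020}
W.~Bonomo and P.~Varandas. Continuous flows generate few homeomorphisms. \emph{Proceedings of the Edinburgh Mathematical Society}, 63, 2020.

\bibitem[Borsuk(1933)]{Borsuk1933}
K.~Borsuk. Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fundamenta Mathematicae}, 20:177--190, 1933.

\bibitem[Chen et~al.(2018)]{Chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Davis et~al.(2020)]{Davis2020}
J.~Q. Davis, K.~Choromanski, J.~Varley, et~al. Time dependence in non-autonomous neural ODEs. arXiv:2005.01906, 2020.

\bibitem[Dupont et~al.(2019)]{Dupont2019}
E.~Dupont, A.~Doucet, and Y.~W. Teh. Augmented neural ODEs. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Hartman(2002)]{Hartman2002}
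P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, second edition, 2002.

\bibitem[Hirsch(1976)]{Hirsch1976}
M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[Hwang(2023)]{Hwang2023}
G.~Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.

\bibitem[Jorge and Xavier(1980)]{Jorge1980}
L.~P. de~M. Jorge and F.~Xavier. A complete minimal surface in $\R^3$ between two parallel planes. \emph{Annals of Mathematics}, 112:203--206, 1980.

\bibitem[Kuehn and Kuntz(2023)]{KK}
C.~Kuehn and S.-V. Kuntz. Embedding capabilities of neural ODEs. arXiv:2308.01213, 2023. Cited in the version of November 23, 2026.

\bibitem[Kuehn and Kuntz(2024)]{KKMorse}
C.~Kuehn and S.-V. Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. arXiv:2405.09351, 2024.

\bibitem[Liu et~al.(2026)]{Liu2026}
Q.~Liu, Q.~L\"u, and E.~Zuazua. Autonomous flows: Exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.

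\bibitem[Palis(1974)]{Palis1974}
J.~Palis. Vector fields generate few diffeomorphisms. \emph{Bulletin of the American Mathematical Society}, 80:503--505, 1974.

\bibitem[Rouhvarzi and Kratsios(2025)]{Rouhvarzi2025}
H.~Rouhvarzi and A.~Kratsios. Autonomous-flow-based generation. arXiv:2511.09902, 2025.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\end{thebibliography}

\end{document}
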